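# Reducing monotone rational inequalities over a symmetric cone to linear inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a monotone rational transformation of an $n$-dimensional Euclidean Jordan algebra whose denominator has no real zero. We ask how to decide whether $f(x)\preceq0$ has a solution. In exact arithmetic, $n+1$ evaluations of $f$ reduce this question to a linear conic feasibility problem, whatever the degree, and no deterministic method can decide it with $n$ evaluations. If the coefficients are integers, and bounds on their length and on the degree are given in unary, a reduction can also be computed in polynomial time from evaluations alone. Over the nonnegative orthant, solvability is then decided, and a solution approximated, in polynomial time. The same holds for variational inequalities over polyhedra, which extends polynomial-time convex polynomial programming to convex rational functions. If $f$ may contain one square root, no finite number of evaluations suffices, and the problem over the orthant is complete for the existential theory of the reals.

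**AMS subject classifications:** 90C33, 90C60, 47H05, 41A17.

**Keywords:** symmetric cone, system of inequalities, monotone rational map, feasibility detection, polynomial time

## 1 Introduction

Let $(V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra of dimension $n$ with identity $e$, and let $K$ be its cone of squares [1]. We write $x\preceq0$ if $-x\in K$, and $x\prec0$ if $-x\in\operatorname{int}K$. This article concerns the system
$$f(x)\preceq0,\tag{1.1}$$
where $f:V\to V$ is continuously differentiable and monotone, that is, $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y\in V$. The solution set need not be convex, as $f(x)=(x_1-1/(1+x_2^2),\,x_2)$ shows for $K=\mathbb R^2_+$.

Smoothing methods for inequalities over the orthant were developed in [2,3]. Lu and Zhang [4] carried them over to (1.1) using the function
$$\phi(\mu,y)=y+\sqrt{y^2+4\mu^2e},\tag{1.2}$$
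and named feasibility detection as one of their motivations. Their analysis does not treat unsolvable systems. (Theorem 4.1 of [4] is stated without a solvability assumption, but $f\equiv e$ shows that one is needed.) This leaves a question: *can one decide from finitely many values of $f$ whether (1.1) has a solution, and at what cost?*

Throughout, rational maps are assumed to have denominators without real zeros. Our answer has three parts.

1. The range of a monotone rational map is an affine subspace, and $n+1$ exact evaluations determine it without knowledge of the degree. Deciding (1.1) deterministically takes $n+1$ evaluations even for affine maps (Theorems 3.1–3.3).
2. For integer coefficients, the range can be computed in time polynomial in $n$ and in given bounds on the degree and coefficient length. Any rational point of the range can be approximately inverted in polynomial time. Thus (1.1) is no harder than linear feasibility over $K$ (Theorem 4.2).
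3. A single scalar use of (1.2) makes finitely many evaluations insufficient, and makes the problem over the orthant $\exists\mathbb R$-complete (Theorem 5.1).

The closest earlier work is that of Slot, Steurer and Wiedmer [5], who gave the first polynomial-time algorithm for minimizing a convex polynomial over a polyhedron. We extend their result to rational functions, to maps that are not gradients, and to access by evaluations only (Theorem 4.1 and Corollary 4.1). The general ellipsoid methods for monotone problems [6,7] do not give this, because they require a bounded domain and bounds on the map as input.

Section 4 follows the plan of [5]: split off a linear part, bound the rest from below, and apply the ellipsoid method. The estimates have to be different. Those of [5] use a point with positive definite Hessian, together with a quadratic minorant obtained by polynomial quadrature [8]. In our setting, denominators can be doubly exponentially small, and the symmetric part of the Jacobian can be singular everywhere (Examples 5.1 and 5.2).

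Our replacement is a one-sided growth inequality for rational functions that increase on the whole line. It is related to the inequality $r'(t)\le9^d\|r\|_\infty/(1-t^2)$ of Bondarenko and Viazovska [9] for rational functions of degree $d$ that increase on $[-1,1]$. That inequality gives no bound at an endpoint, which is where we need one.

Section 2 collects the tools. Section 3 gives the algorithm with $n+1$ evaluations, and Section 4 the polynomial-time results. Section 5 treats square roots and gives the examples, and Section 6 contains closing remarks.

## 2 Preliminaries

### 2.1 Monotone transformations and the model of computation

For $x,v\in V$, the *line function*
$$\psi_{x,v}(t):=\langle f(x+tv)-f(x),v\rangle$$
is nondecreasing and vanishes at $0$. We call $f$ *unsaturated* if every line function is either identically zero or a bijection of $\mathbb R$. Monotone affine maps are unsaturated, as are gradients of strictly convex functions of superlinear growth. The property is preserved under sums and under $f\mapsto A^Tf(A\,\cdot+b)$.

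We call $f$ *rational of degree at most* $d$, where $d\ge1$, if in coordinates
$$f=(p_1,\dots,p_n)/p_0,\qquad \deg p_i\le d,\qquad p_0(x)\ne0\ \text{ for all }x\in\mathbb R^n.\tag{2.1}$$

For statements about running time we identify $V$ with $\mathbb R^n$, writing $x$ in a basis and $f(x)$ in the dual basis. This preserves monotonicity, and norms are then taken in coordinates. We say that $f$ has *size* $\sigma=n+d+\tau$ if it is monotone and has the form (2.1) with integer coefficients of absolute value at most $2^\tau$.

An algorithm receives $n,d,\tau$ and may ask for the exact value of $f$ at rational points. It does not receive the $p_i$, which may have exponentially many terms. The symbol "poly" denotes a universal polynomial, not necessarily the same at each occurrence. We freely use polynomial-time linear algebra and linear programming [10,11], and the following two results.

**Theorem 2.1** (Minty; see [12, Example 12.7 and Theorem 12.41]) *If $f:V\to V$ is continuous and monotone, then the closure of $f(V)$ is convex, and its relative interior is contained in $f(V)$.*

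**Theorem 2.2** (Hoffman; see [11, Theorem 10.5]) *For a rational matrix $M$ of encoding length $s$ there is $H\le2^{\mathrm{poly}(s)}$ such that*
$$\operatorname{dist}(z,\{z':Mz'\le r\})\le H\|(Mz-r)_+\|_\infty$$
*for all $z$ and all real vectors $r$ for which the set is nonempty.*

### 2.2 Basic results

**Proposition 2.1** *Let $\psi:\mathbb R\to\mathbb R$ be a nondecreasing quotient of polynomials of degree at most $d$, with $\psi(0)=0$. Put $\gamma:=2^{8d}$. Then*
$$\gamma^{-1}\frac Tt\,\psi(t)\le\psi(T)\le\gamma\Big(\frac Tt\Big)^d\psi(t)\qquad(0<t\le T).\tag{2.2}$$

**Proof.** We may assume $\psi\not\equiv0$. Then $\psi$ is strictly increasing, so its only real zero is $0$, of odd multiplicity $m$. Hence
$$\psi(s)=\alpha s^m\,\frac{\prod_j|s-z_j|^2}{\prod_k|s-w_k|^2}$$
with $\alpha>0$ and at most $d$ nonreal numbers $z_j,w_k$ in all.

For one of these numbers $\zeta$ and for $s>0$, put $\rho_\zeta(s):=\min\{s/|\zeta|,|\zeta|/s\}$. The expression $2\operatorname{Re}\frac{s}{s-\zeta}$ is within $2\rho_\zeta/(1-\rho_\zeta)$ of $0$ if $s<|\zeta|$, and of $2$ if $s>|\zeta|$. Apart from finitely many $s$, the number $\theta(s):=s\psi'(s)/\psi(s)$ is therefore within
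$$E(s):=\sum_\zeta\frac{2\rho_\zeta(s)}{1-\rho_\zeta(s)}$$
of an *odd* integer. Since $\theta\ge0$, this integer is at least $1$ whenever $E(s)<1$. Thus
$$\theta(s)\ge1-\min\{1,E(s)\}\ge1-\sum_\zeta\min\Big\{1,\frac{2\rho_\zeta(s)}{1-\rho_\zeta(s)}\Big\}.$$
The integral of each term of the last sum against $ds/s$ over $(0,\infty)$ is
$$2\int_0^1\min\Big\{1,\frac{2\rho}{1-\rho}\Big\}\frac{d\rho}{\rho}=2\log\frac{27}4<\log 2^8.$$
Integrating $\theta(s)\,ds/s$ from $t$ to $T$ proves the first inequality.

For the second, let $0<s<1$, $a:=ts$ and $b:=T(1+s)$. Then $\psi(T)/\psi(t)\le\psi(b)/\psi(a)$ and $b-a\le2T$. For every complex zero $z$ and pole $w$ of $\psi$,
$$\frac{|b-z|}{|a-z|}\le\frac Tt\Big(1+\frac2{|s-z/t|}\Big),\qquad \frac{|a-w|}{|b-w|}\le1+\frac2{|s+1-w/T|}.$$
For every $\zeta\in\mathbb C$,
$$\int_0^1\log\Big(1+\frac2{|s-\zeta|}\Big)ds\le2\int_0^{1/2}\log\Big(1+\frac2s\Big)ds<\log13.$$
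There are at most $d$ zeros and $d$ poles, counted with multiplicity. Taking logarithms and integrating in $s$ gives $\psi(T)/\psi(t)\le13^{2d}(T/t)^d$. ∎

Applying (2.2) to $\psi(t)$ and $-\psi(-t)$ shows that every monotone rational map is unsaturated. Taking $\psi=\psi_{a,x-a}$, $T=1$ and $t\to0$ gives
$$\langle f(x)-f(a),x-a\rangle\ge\gamma^{-1}\langle Df(a)(x-a),x-a\rangle.\tag{2.3}$$

The next statement is a form of the accuracy certificate argument of [6].

**Proposition 2.2** *Let $f$ have size $\sigma$, let $Y$ be a nonempty polytope given by rational inequalities, and let $M\ge2$ be a given bound for $\|f\|$ on $Y$. Let $0<\delta<1$. In time polynomial in $\sigma$, the encoding length of $Y$, $\log M$ and $\log(1/\delta)$, one can find a rational $c\in Y$ such that $\langle f(c),c-x^*\rangle\le\delta$ for every $x^*\in Y$ satisfying*
$$\langle f(y),y-x^*\rangle\ge0\quad\text{for all }y\in Y.\tag{2.4}$$

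**Proof.** Work in rational coordinates on the affine hull of $Y$, whose dimension $k$ we may assume positive. Run the central-cut ellipsoid method [10, Theorem 3.2.1]. At a centre outside $Y$, cut with a violated constraint. At a centre $c^j\in Y$, cut with $\langle f(c^j),y-c^j\rangle\le0$; if this affine function vanishes on $Y$, return $c^j$.

Given $0<\eta<1$, the part of $Y$ satisfying all cuts has volume less than $\eta^k\operatorname{vol}Y$ after $m$ steps, with $m$ polynomial in the input and $\log(1/\eta)$. This part then contains no set $(1-\eta)y+\eta Y$ with $y\in Y$. Hence
$$\min_j\langle f(c^j),c^j-y\rangle\le\eta M\operatorname{diam}Y\qquad(y\in Y).$$
By linear programming duality we can compute convex weights $\alpha_j$ such that $\sum_j\alpha_j\langle f(c^j),c^j-y\rangle$ obeys the same bound on $Y$. At $y=x^*$ all terms are nonnegative. The centre $c$ of largest weight thus satisfies $\langle f(c),c-x^*\rangle\le m\eta M\operatorname{diam}Y$. This is at most $\delta$ for a choice of $\eta$ with $\log(1/\eta)$ polynomially bounded. ∎

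## 3 An algorithm with $n+1$ evaluations

In this section $f$ is continuously differentiable, monotone and unsaturated. Define
$$q:=f(0),\qquad B:=\tfrac12\big(Df(0)-Df(0)^T\big),\qquad g(x):=f(x)-q-Bx.$$
Since $B$ is skew, $g$ is monotone and has the same line functions as $f$. Moreover, $g(0)=0$ and $Dg(0)$ is symmetric. Let
$$U:=\operatorname{span}g(V),\qquad N:=U^\perp,\qquad Z:=N\cap\ker B,$$
and let $P$ be the orthogonal projection onto $U$.

**Lemma 3.1** *A vector $v$ belongs to $N$ if and only if $\langle f(v)-q,v\rangle=0$. In that case $Dg(x)v=Dg(x)^Tv=0$ for all $x$. In particular, $g(x)=g(Px)$.*

**Proof.** Since $\langle f(v)-q,v\rangle=\langle g(v),v\rangle$, the condition is necessary. Suppose that it holds. Then $\psi_{0,v}(1)=0$, so $\psi_{0,v}\equiv0$. For all $x$ and $t$,
$$0\le\langle g(x)-g(tv),x-tv\rangle=\langle g(x),x\rangle-t\langle g(x),v\rangle-\langle g(tv),x\rangle.\tag{3.1}$$
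Letting $x$ run through a basis and its negatives shows that $g(tv)/t$ is bounded for $|t|\ge1$. Let $w_\pm$ be accumulation points of it as $t\to\pm\infty$. Dividing (3.1) by $t$ and passing to the limits, we obtain
$$-\langle w_-,x\rangle\le\langle g(x),v\rangle\le-\langle w_+,x\rangle\qquad(x\in V).$$
Hence $w_+=w_-=:w$ and $\langle g(x),v\rangle=-\langle w,x\rangle$.

Taking $x=v$ gives $\langle w,v\rangle=0$. Differentiating gives $Dg(x)^Tv=-w$, so $\langle Dg(x)v,v\rangle=0$. As $Dg(x)+Dg(x)^T$ is positive semidefinite, it annihilates $v$, and therefore $Dg(x)v=w$. The symmetry of $Dg(0)$ forces $w=0$. All assertions follow. ∎

**Theorem 3.1** *Suppose that $f$ is continuously differentiable, monotone and unsaturated. Then*
$$f(V)=q+Z^\perp=q+(B+P)V,$$
*and $f(x)=f(y)$ if and only if $x-y\in Z$. The solution set of (1.1) is homeomorphic to the closed convex set $Z\times\big((q+Z^\perp)\cap(-K)\big)$.*

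**Proof.** For $z\in Z$ we have $\langle f(x)-q,z\rangle=-\langle x,Bz\rangle=0$, so $f(V)\subseteq q+Z^\perp$.

Suppose that the closure of $f(V)$ is a proper subset of $q+Z^\perp$. It is convex by Theorem 2.1, so $\langle f(\cdot),c\rangle$ is bounded above for some nonzero $c\in Z^\perp$. Then $\psi_{0,c}$ is not a bijection, so it vanishes and $c\in N$. Now $\langle f(x)-q,c\rangle=-\langle x,Bc\rangle$ is bounded above, whence $Bc=0$. This gives $c\in Z$, a contradiction. Thus $f(V)$ is dense in $q+Z^\perp$, and equals it by Theorem 2.1.

If $(B+P)^Tv=0$, pairing with $v$ gives $Pv=0$, and then $Bv=0$. So $\ker(B+P)^T=Z$, which proves the second equality.

If $v\in Z$, then $f(x+v)=f(x)$ by Lemma 3.1. Conversely, let $f(x+v)=f(x)$. Lemma 3.1 applied to $f(x+\cdot)$ gives $\langle Df(y)v,v\rangle=0$ for all $y$. Hence $v\in N$, and $Bv=f(x+v)-f(x)=0$.

Consequently $f:Z^\perp\to q+Z^\perp$ is a continuous bijection. It is a homeomorphism by invariance of domain, and the last assertion follows. ∎

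It remains to find $Z$. We choose directions as in a conjugate direction method. If a direction gives a zero inner product, Lemma 3.1 turns that one value into information valid on all of $V$.

**Algorithm 3.1** (Range detection)

**Step 0** Evaluate $q=f(0)$. Set $W=E=\{0\}$.

**Step 1** If $W+E=V$, go to Step 4.

**Step 2** Choose a nonzero $v\perp W+E$ and evaluate $w=f(v)-q$.

**Step 3** Replace $W$ by $W+\mathbb Rw$. If $\langle w,v\rangle=0$, replace $E$ by $E+\mathbb Rv$ and record $\Lambda v:=w$. Go to Step 1.

**Step 4** Extend $\Lambda$ linearly to $E$, and return $q+(\ker\Lambda)^\perp$.

**Theorem 3.2** *Suppose that $f$ is continuously differentiable, monotone and unsaturated; for instance, monotone and rational of any degree. In exact arithmetic, Algorithm 3.1 returns $f(V)$ after at most $n+1$ evaluations. Hence (1.1) is solvable if and only if the returned affine subspace meets $-K$.*

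**Proof.** Each pass enlarges $W+E$: either $v$ is added, or $\langle w,v\rangle\ne0$ and so $w\notin W+E$. There are thus at most $n$ passes. We claim that throughout the run
$$E\subseteq N,\qquad BE\subseteq W\subseteq Z^\perp,\qquad W\perp E.$$
Assume this before a pass. Theorem 3.1 gives $w\in Z^\perp$. For $u$ in the old $E$,
$$\langle w,u\rangle=\langle Bv,u\rangle=-\langle v,Bu\rangle=0,$$
because $u\in N$ and $Bu\in W$. If $v$ is added to $E$, then $v$ is orthogonal to $w$ and to the old $W$. In that case Lemma 3.1 also gives $v\in N$ and $w=Bv$. This proves the claim, and shows that $\Lambda=B|_E$.

At termination $Z\subseteq W^\perp=E\subseteq N$. Hence $Z=E\cap\ker B=\ker\Lambda$. ∎

**Theorem 3.3** *For every symmetric cone $K$, a deterministic method that decides the solvability of (1.1) for all monotone affine $f$ from values of $f$ needs $n+1$ evaluations in the worst case.*

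**Proof.** After a translation, the first query is $0$. We answer according to $f(x)=e+Mx$, changing $M$ as needed. Let $F$ be the span of the queries so far. We keep $M$ symmetric positive semidefinite, consistent with all answers, and with
$$\ker M=\mathbb Rc\quad\text{for some }c\in\operatorname{int}K\setminus F.$$
This is possible when $F=\{0\}$.

Suppose that one of the first $n$ queries enlarges $F$ to $F'$. Then $F'\ne V$. Since $M$ is positive definite on $F$, we have $V=F\oplus G$ with $G:=(MF)^\perp$, and $c\in G$. As $G\not\subseteq F'$, there is $c'\in G\setminus F'$ so close to $c$ that $c'\in\operatorname{int}K$. Define $M'$ by the quadratic form
$$u+v\mapsto\langle Mu,u\rangle+\operatorname{dist}(v,\mathbb Rc')^2\qquad(u\in F,\ v\in G).$$
Then $M'u=Mu$ for $u\in F$, and $\ker M'=\mathbb Rc'$. We replace $M$ by $M'$ and answer the query.

After at most $n$ queries, the current system is unsolvable, because $\langle e+Mx,c\rangle=\langle e,c\rangle>0$ and $K$ is self-dual. Adding to $M$ the orthogonal projection onto $F^\perp$ changes no answer. It makes $M$ positive definite, and so makes the system solvable. ∎

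## 4 Polynomial-time solvability

Algorithm 3.1 builds new queries from earlier values, so its numbers may become very long. To control their length, and to find solutions, we need quantitative estimates.

**Lemma 4.1** *Let $f$ have size $\sigma$. Then $q$, $B$ and $P$ have encoding length $\mathrm{poly}(\sigma)$. For $R\ge1$, the following hold with $C_R=(2R)^{\mathrm{poly}(\sigma)}$.*

(i) *If $\|x\|\le R$, then $\|f(x)\|\le C_R$ and $\|g(x)\|\le C_R$.*

(ii) *If $\|x\|,\|y\|\le R$, then $\|f(x)-f(y)\|$ and $\|g(x)-g(y)\|$ are at most $C_R\|x-y\|^{1/2}$.*

(iii) *If $\|y\|\le R$, $x\in\mathbb R^n$ and $t:=\|P(x-y)\|$, then*
$$\langle f(x)-f(y),x-y\rangle\ge C_R^{-1}\min\{t^2,t^{d+1}\}.$$

**Proof.** The assertion on $q$ and $B$ follows from (2.1). It therefore suffices to prove (i) and (ii) for $f$.

(i) At an integer point $a$ we have $|p_0(a)|\ge1$, so $|f_i(a)|\le2^\tau(1+\|a\|_1)^d$. Given $x$, choose an integer point $a$ with $1\le|a_i-x_i|\le2$ and $(a_i-x_i)f_i(x)\ge0$ for all $i$. Monotonicity gives
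$$\|f(x)\|_1\le\langle f(x),a-x\rangle\le\langle f(a),a-x\rangle\le2\|f(a)\|_1.$$

(ii) Let $M$ bound $\|f\|$ on the ball of radius $R+1$. By (i), we may assume $0<\delta:=\|x-y\|\le1$. For a unit vector $u$, put $z:=y+\sqrt\delta\,u$. The inequality $\langle f(x)-f(z),z-x\rangle\le0$ yields $\langle f(x)-f(z),u\rangle\le2M\sqrt\delta$. By (2.2),
$$\langle f(z)-f(y),u\rangle=\psi_{y,u}(\sqrt\delta)\le\gamma\sqrt\delta\,\psi_{y,u}(1)\le2\gamma M\sqrt\delta.$$
Add the two estimates and maximize over $u$.

(iii) We may assume $U\ne\{0\}$. Let $S(a)$ be the symmetric part of $Df(a)$. It is positive semidefinite and vanishes on $N$. If $v\notin N$, then $p_0(a)^2\langle S(a)v,v\rangle$ is a nonzero polynomial in $a$ of degree less than $2d$. It is therefore positive somewhere on the grid $\{0,\dots,2d\}^n$.

Choosing such points one at a time, we obtain at most $n$ grid points for which $G:=\sum_iS(a^i)$ has kernel $N$. The matrix $G$ has polynomial encoding length. Hence so has $P$, and the least positive eigenvalue $\kappa$ of $G$ is at least $2^{-\mathrm{poly}(\sigma)}$.

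Fix a unit vector $u\in U$, and choose $a$ among the $a^i$ with $\langle S(a)u,u\rangle\ge\kappa/n$. Put $a':=2y-a$ and $r:=\|y-a\|$, and let $M$ be the largest value of $\|f\|$ at $y,a,a'$. For $T\ge\max\{1,r\}$ and $z:=y+Tu$,
$$\begin{aligned}
2T\psi_{y,u}(T)+6TM&\ge\langle f(z)-f(a),z-a\rangle+\langle f(z)-f(a'),z-a'\rangle\\
&\ge\gamma^{-1}\langle S(a)(z-a),z-a\rangle\\
&\ge\gamma^{-1}\Big(\frac{\kappa T^2}{2n}-\|G\|r^2\Big).
\end{aligned}$$
The first line uses $(z-a)+(z-a')=2Tu$ and $\|z-a\|,\|z-a'\|\le2T$. The second uses (2.3) and monotonicity. The third uses $|v+w|^2\ge\frac12|v|^2-|w|^2$ for the seminorm defined by $S(a)$. Thus
$$\psi_{y,u}(T)\ge\frac{\kappa T}{4n\gamma}-\|G\|r-3M.$$
By (i), there is $T_0$ with $1\le T_0\le(2R)^{\mathrm{poly}(\sigma)}$ and $\psi_{y,u}(T_0)\ge1$. Now (2.2) gives first $\psi_{y,u}(1)\ge\gamma^{-1}T_0^{-d}$, and then
$$t\,\psi_{y,u}(t)\ge\gamma^{-2}T_0^{-d}\min\{t^2,t^{d+1}\}\qquad(t\ge0).$$
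If $P(x-y)=tu$, the left side equals $\langle f(x)-f(y),x-y\rangle$ by Lemma 3.1. ∎

**Lemma 4.2** *If $f$ has size $\sigma$, then $q$, $B$ and $P$ can be computed deterministically in time $\mathrm{poly}(\sigma)$.*

**Proof.** On a coordinate axis, solve the linear equations $a(t)=f_i(t)b(t)$, $t=0,\dots,2d$, for a nonzero pair of polynomials of degree at most $d$. Then $ap_0-bp_i$ has $2d+1$ zeros on that axis, so $a/b=f_i$ there as rational functions. This yields $q$, $Df(0)$ and $B$, and lets us evaluate $g$.

Put $C:=C_2$ and fix a dyadic $\eta<C^{-2}(2n)^{-d-1}$ of polynomial length. We maintain a subspace $W\subseteq U$, initially $\{0\}$. Project the coordinate vectors onto $W^\perp$ to get $v^1,\dots,v^n$. Round them to points $\tilde v^i$ of a fixed dyadic grid with $\|\tilde v^i-v^i\|\le\eta$. If some $g(\tilde v^i)\notin W$, add it to $W$ and repeat; otherwise stop. The grid does not change, so all generators of $W$ have polynomial length, and there are at most $n+1$ rounds.

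Suppose that we stop with $W\ne U$. Take a unit vector $u\in U\cap W^\perp$ and an index $i$ with $|u_i|\ge1/n$. Since $\langle v^i,u\rangle=u_i$, we have $\|P\tilde v^i\|\ge1/(2n)$. Since $g(\tilde v^i)\in W$, Lemma 4.1 gives
$$C^{-1}(2n)^{-d-1}\le\langle g(\tilde v^i),\tilde v^i\rangle=\langle g(\tilde v^i),\tilde v^i-v^i\rangle\le C\eta,$$
contrary to the choice of $\eta$. ∎

To solve (1.1) we must invert $f$. We do so in a more general setting. For a rational polyhedron $X=\{x:Ax\le b\}$, consider the problem of finding $x\in X$ with
$$\langle f(x),y-x\rangle\ge0\quad\text{for all }y\in X.\tag{4.1}$$

**Theorem 4.1** *Let $f$ have size $\sigma$, and let $L$ be $\sigma$ plus the encoding length of $(A,b)$. Problem (4.1) is solvable if and only if the linear system*
$$Ax\le b,\qquad\lambda\ge0,\qquad q+Bx+A^T\lambda\in U\tag{4.2}$$
*is solvable, and this can be decided in time $\mathrm{poly}(L)$. In the solvable case, given $0<\varepsilon<1$, one can compute in time $\mathrm{poly}(L,\log(1/\varepsilon))$ a rational point of $X$ that has norm at most $2^{\mathrm{poly}(L)}$ and lies within distance $\varepsilon$ of an exact solution.*

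**Proof.** A point $x$ solves (4.1) if and only if, for some $\lambda$,
$$Ax\le b,\qquad\lambda\ge0,\qquad\langle\lambda,b-Ax\rangle=0\tag{4.3}$$
and $f(x)+A^T\lambda=0$. Since $g(x)\in U$, condition (4.2) is necessary. It can be tested by Lemma 4.2.

*Existence.* Let $(x^0,\lambda^0)$ be a solution of (4.2) of polynomial length. Put
$$w^0:=f(x^0)+A^T\lambda^0\in U,\qquad\beta:=\langle\lambda^0,b-Ax^0\rangle.$$
For every $x\in X$,
$$\langle f(x^0),x-x^0\rangle\ge-\|w^0\|\,\|P(x-x^0)\|-\beta.$$
For $\mu>0$, problem (4.1) with the strongly monotone map $f(x)+\mu(x-x^0)$ has a solution $x^\mu$. Test it with $y=x^0$ and use Lemma 4.1(iii). With $t:=\|P(x^\mu-x^0)\|$ and $C=2^{\mathrm{poly}(L)}$, this gives
$$C^{-1}\min\{t^2,t^{d+1}\}+\mu\|x^\mu-x^0\|^2\le\|w^0\|t+\beta.$$
Hence $t\le\max\{1,C(\|w^0\|+\beta)\}\le2^{\mathrm{poly}(L)}$. It follows that $\mu(x^\mu-x^0)\to0$ as $\mu\to0$. Let $u^*$ be an accumulation point of $Px^\mu$ as $\mu\to0$, and put $w^*:=g(u^*)$. Both have norm at most $2^{\mathrm{poly}(L)}$.

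The set
$$\Gamma:=\{(Px,\,-q-Bx-A^T\lambda):(x,\lambda)\text{ satisfies (4.3)}\}$$
is a finite union of polyhedra, and so is closed. It contains $(Px^\mu,\,g(Px^\mu)+\mu(x^\mu-x^0))$, and therefore $(u^*,w^*)$. Thus (4.1) has a solution with $Px=u^*$.

*Size.* Such solutions and their multipliers are described exactly by
$$\begin{gathered}Ax\le b,\qquad\lambda\ge0,\qquad Px=u^*,\qquad Bx+A^T\lambda=-q-w^*,\\ \langle q,x\rangle+\langle b,\lambda\rangle\le-\langle w^*,u^*\rangle.\end{gathered}\tag{4.4}$$
Indeed, the two equations and the skewness of $B$ give $\langle\lambda,b-Ax\rangle=\langle q,x\rangle+\langle b,\lambda\rangle+\langle w^*,u^*\rangle$. The coefficient matrix of (4.4) is rational of polynomial length, so its Hoffman constant satisfies $H\le2^{\mathrm{poly}(L)}$. Theorem 2.2, applied at the origin, gives a solution $(x^*,\lambda^*)$ of norm at most a computable $R=2^{\mathrm{poly}(L)}$.

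*Computation.* Apply Proposition 2.2 on $Y:=X\cap[-R,R]^n$, with $M$ from Lemma 4.1(i). By monotonicity, $x^*$ satisfies (2.4). Since $\langle f(x^*),c-x^*\rangle\ge0$, the output $c$ obeys
$$\langle f(c)-f(x^*),c-x^*\rangle\le\delta.$$
Lemma 4.1 then gives, for some $C'=2^{\mathrm{poly}(L)}$ and all $\delta<1/C'$,
$$\|Pc-u^*\|\le(C'\delta)^{1/(d+1)},\qquad\|g(c)-w^*\|\le C'\|Pc-u^*\|^{1/2}.$$
So every right-hand side of (4.4) can be approximated to within $\eta$ in time $\mathrm{poly}(L,\log(1/\eta))$.

Substitute these approximations into the last three conditions of (4.4), relax those conditions by $\eta$, and add the constraint $\|(x,\lambda)\|_\infty\le R$. The resulting rational linear system is satisfied by $(x^*,\lambda^*)$, so linear programming finds a solution of it. That solution violates each row of (4.4) by at most $2\eta$, and therefore lies within $2H\eta$ of an exact solution. Take $\eta\le\varepsilon/(2H)$. ∎

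**Theorem 4.2** *Let $f$ have size $\sigma$, let $K$ be any symmetric cone, and let $0<\varepsilon<1$.*

(i) *A monotone affine map $\ell$ with rational coefficients and $\ell(V)=f(V)$ can be computed in time $\mathrm{poly}(\sigma)$. In particular, $f(x)\preceq0$ is solvable if and only if $\ell(x)\preceq0$ is, and likewise for $\prec$.*

(ii) *Given a rational $y\in\ell(V)$ with $y\preceq0$, one can compute a rational $\hat x$ within distance $\varepsilon$ of a solution of (1.1), with $\|f(\hat x)-y\|\le\varepsilon$. The time is polynomial in $\sigma$, the encoding length of $y$ and $\log(1/\varepsilon)$.*

(iii) *For $K=\mathbb R^n_+$, solvability can be decided in time $\mathrm{poly}(\sigma)$. In the solvable case, a point within distance $\varepsilon$ of a solution can be computed in time $\mathrm{poly}(\sigma,\log(1/\varepsilon))$. If $f(x)\prec0$ is solvable, an exact rational solution of it can be computed in time $\mathrm{poly}(\sigma)$.*

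**Proof.** (i) Take $\ell(x):=q+(B+P)x$, and use Theorem 3.1 and Lemma 4.2.

(ii) The map $f-y$ has polynomial size and has a zero. Apply Theorem 4.1 to it with $X=\mathbb R^n$. The norm bound there does not depend on the accuracy, so Lemma 4.1(ii) applies with a fixed constant $C$ of polynomial length. Accuracy $(\varepsilon/C)^2$ suffices.

(iii) Decide the affine system and find $y$ by linear programming. In the strict case, choose $y<0$ of polynomial length and apply (ii) with $\varepsilon=\frac12\min\{1,|y_1|,\dots,|y_n|\}$. ∎

**Corollary 4.1** *Let $F$ be convex on $\mathbb R^n$ and given as a quotient of integer polynomials, with exponents in unary and a denominator without real zeros. On a nonempty rational polyhedron $X$, either $F$ is unbounded below or it attains its minimum. One can decide which in polynomial time. In the second case, a point of $X$ within distance $\varepsilon$ of a minimizer can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

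**Proof.** The map $f=\nabla F$ has polynomial size, and the minimizers are the solutions of (4.1). By Theorem 4.1, it suffices to show that (4.2) is solvable when $F$ is bounded below on $X$.

Let $x^\mu$ minimize $F(x)+\frac\mu2\|x\|^2$ on $X$. Then $\mu\|x^\mu\|^2$ stays bounded as $\mu\to0$, so $\mu x^\mu\to0$. By the optimality conditions, $-\mu x^\mu$ belongs to the polyhedron $\{q+Bx+A^T\lambda+u:x\in X,\ \lambda\ge0,\ u\in U\}$. This set is closed, so it contains $0$. ∎

## 5 Square roots and examples

In this section $\phi(\mu,s)=s+\sqrt{s^2+4\mu^2}$ is the scalar case of (1.2). It is nonnegative, and vanishes exactly when $\mu=0$ and $s\le0$. Away from the origin, its partial derivatives satisfy
$$0\le\phi_s\le2,\qquad\phi_\mu^2=\frac{16\mu^2}{s^2+4\mu^2}=4\phi_s(2-\phi_s)\le8\phi_s.\tag{5.1}$$

For a nonzero integer polynomial $h$ of degree at most four on $\mathbb R^m$, let $\|h\|_1$ be the sum of the absolute values of its coefficients, and put
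$$\mu_h(z):=\frac{h(z)}{16\|h\|_1(1+\|z\|^2)^2}.$$
With $\rho:=(1+\|z\|^2)^{1/2}$ we have $|h|\le\|h\|_1\rho^4$ and $\|\nabla h\|\le4\|h\|_1\rho^3$. Hence $\|\nabla\mu_h\|\le\frac12$.

**Theorem 5.1** (i) *Let $K$ be any symmetric cone. No deterministic method that stops after finitely many evaluations decides (1.1) for all real analytic monotone maps that are rational, of unrestricted degree, in $x$ and $\sqrt{\langle e,x\rangle^2+4}$.*

(ii) *Let $\chi(t):=t^2/(1+t)$. The maps*
$$f^h(s,z):=\big(\chi(\phi(\mu_h(z),s)),\ z\big)$$
*are continuously differentiable and monotone on $\mathbb R^{1+m}$. Deciding, given $h$, whether $f^h\le0$ is solvable is $\exists\mathbb R$-complete, and hence NP-hard.*

**Proof.** (i) Write $s=\langle e,x\rangle$. The map $\phi(1,s)e$ is monotone, and its system is unsolvable. Suppose that the method stops on it after queries whose values of $s$ are $s_1,\dots,s_k$. Put
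$$r(s):=(1+s^2)^{-k}\prod_{i=1}^k(s-s_i)^2.$$
Then $r(s)\to1$ and $r'(s)=O(s^{-2})$ as $|s|\to\infty$. By (5.1), $\phi_s(1,s)\ge2/(s^2+4)$. So $(\phi(1,s)-\eta r(s))e$ is monotone for small $\eta>0$, and it gives the same answers. It tends to $-\eta e$ as $s\to-\infty$, so its system is solvable.

(ii) Since $\phi$ is Lipschitz and $\chi'(0)=0$, the function $\chi\circ\phi$ is continuously differentiable, with zero gradient at the origin. Let $f_0$ be the first component of $f^h$. From $0\le\chi'\le1$ and (5.1) we get $\|\nabla_zf_0\|^2\le2\,\partial_sf_0$. The quadratic form of the Jacobian,
$$(a,v)\mapsto(\partial_sf_0)\,a^2+a\langle\nabla_zf_0,v\rangle+\|v\|^2,$$
is therefore nonnegative, and $f^h$ is monotone.

The solution set of $f^h\le0$ is $\{(s,z):s\le0,\ z\le0,\ h(z)=0\}$, so the problem belongs to $\exists\mathbb R$. Deciding whether an integer polynomial of degree at most four has a real zero is $\exists\mathbb R$-complete [13]. Writing each variable as a difference of two nonpositive variables reduces that problem to ours. ∎

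The following examples exhibit the two obstacles mentioned in the introduction.

**Example 5.1** The polynomial $h(z):=(2z_1-1)^2+\sum_{i<m}(z_{i+1}-z_i^2)^2+z_m^2$ is positive on $\mathbb R^m$. Consider
$$f(s,z):=\Big(s+\frac{s^3}{s^2+\mu_h(z)^2},\ z\Big).$$
Its first component satisfies $\partial_sf_0\ge1$ and $\|\nabla_zf_0\|\le\frac12$. Thus $f$ is monotone, of bounded degree, and of size $\mathrm{poly}(m)$. At the point $z_i=2^{-2^{i-1}}$, $s=\mu_h(z)$ of the unit ball,
$$\mu_h(z)\le2^{-2^m},\qquad\partial_s^2f_0=\frac1{2\mu_h(z)}.$$
So denominators can be doubly exponentially small, and the bounds of Lemma 4.1 have no analogue for second derivatives.

**Example 5.2** For $f(x):=((x_1+x_2)^3+x_2^3,\ x_2^3-x_1^3)$,
$$\langle Df(x)v,v\rangle=3\big((x_1+x_2)v_1+x_2v_2\big)^2.$$
Hence $f$ is monotone and $N=\{0\}$, although the symmetric part of $Df(x)$ is singular at every point. By [5], this cannot happen for the gradient of a convex polynomial. It is the reason for using several points $a^i$ in Lemma 4.1.

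## 6 Remarks

For monotone rational maps, the solvability of (1.1) is a linear conic question. Conversely, every affine subspace is the range of a monotone affine map, so in the model of Section 2.1 the two decision problems are polynomial-time equivalent. We make no claim about the cost of the linear problem over nonpolyhedral cones.

Over the orthant, Theorem 3.1 and the Farkas lemma give a certificate that can be checked with two evaluations: the system is unsolvable if and only if some $c\ge0$ satisfies $f(c)=f(0)$ and $\langle f(0),c\rangle>0$.

Monotonicity on the whole space is assumed throughout and is not tested. Proposition 2.1 fails on a half-line, as $t/(1+t)$ shows. Algorithm 3.1 uses an exact zero test, and its behaviour with inexact values is not studied here.

## References

1. Faraut, J, Korányi, A: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
2. Huang, ZH, Zhang, Y, Wu, W: A smoothing-type algorithm for solving system of inequalities. J Comput Appl Math. **220**, 355–363 (2008)
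3. Zhu, JG, Liu, HW, Li, XL: A regularized smoothing-type algorithm for solving a system of inequalities with a $P_0$-function. J Comput Appl Math. **233**, 2611–2619 (2010)
4. Lu, N, Zhang, Y: A smoothing-type algorithm for solving inequalities under the order induced by a symmetric cone. J Inequal Appl. **2011**, 4 (2011)
5. Slot, L, Steurer, D, Wiedmer, M: Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440 (2025)
6. Nemirovski, A, Onn, S, Rothblum, UG: Accuracy certificates for computational problems with convex structure. Math Oper Res. **35**, 52–78 (2010)
7. Daskalakis, C, Farina, G, Zhang, BH: Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863, Section 2.4 (2026)
8. Ahmadi, AA, Chaudhry, A, Zhang, J: Higher-order Newton methods with polynomial work per iteration. Adv Math. **452**, 109808 (2024)
9. Bondarenko, AV, Viazovska, MS: Bernstein type inequality in monotone rational approximation. arXiv:1009.4430
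10. Grötschel, M, Lovász, L, Schrijver, A: Geometric Algorithms and Combinatorial Optimization, 2nd edn. Springer, Berlin (1993)
11. Schrijver, A: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
12. Rockafellar, RT, Wets, RJB: Variational Analysis. Springer, Berlin (1998)
13. Schaefer, M, Štefankovič, D: Fixed points, Nash equilibria, and the existential theory of the reals. Theory Comput Syst. **60**, 172–193 (2017)
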